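# Local Convergence of Corrected Averaged Projections with Crude Nearest Points for Subanalytic Multiple-Set Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the multiple-set split feasibility problem for closed subanalytic sets, in particular semi-algebraic sets, without convexity, prox-regularity or transversality. Each projection is replaced by a point of the set that is nearest only up to a constant factor, together with a normal at that point making a uniformly acute angle with the residual. We prove that averaging the resulting halfspace steps gives a convergent sequence from every starting point close enough to a solution. The sets may be used in any order, with nonzero weights bounded below, and the steps may be extrapolated. The limit is a solution if every set receives infinite total step size. The rate is polynomial if the step sizes are bounded below and every set is used at bounded intervals. These results follow from an abstract local convergence theorem for methods that need not decrease a proximity function. It also covers subgradient projections and relaxed averaged alternating reflections.

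**Keywords** multiple-set split feasibility problem; inexact projections; Fejér monotonicity; Lipschitz stratification

**MR(2010) Subject Classification** 90C26; 65K10; 49J52; 32B20

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed set that a given matrix maps into another. Its multiple-set form (MSFP), motivated by radiation therapy planning [2], is to find $x$ with

$$x\in C_i\quad(i=1,\dots,t),\qquad Ax\in Q_j\quad(j=1,\dots,r),\tag{1.1}$$

where the sets are closed and $A$ is a matrix.

For convex sets, projection methods allow great freedom. One may change the order and the weights [3], extrapolate and linearize [4, 5], and choose step sizes without knowing $\|A\|$ [6]. Solodov and Svaiter [7] showed that a subproblem may be solved with constant relative error, provided the answer is used only to define a halfspace onto which one projects. For convex semi-algebraic sets, polynomial rates are known [8].

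One inequality explains most of this freedom. Suppose a method moves from $x$ to $x^+=x-\sum_l v_l$, where $v_l$ is normal to one of the sets at a point $p_l$. (The matrix is absorbed by passing to a product space.) Put $q=\sum_l\langle v_l,x-p_l\rangle$. If

$$\Big\|\sum_l v_l\Big\|^2\le 2\theta q\quad\text{with }\theta<1,\tag{1.2}$$

then convexity gives the Fejér inequality $\|x^+-x^*\|^2\le\|x-x^*\|^2-2(1-\theta)q$ for every solution $x^*$.

For nonconvex sets this inequality fails, and the known results are mainly of two kinds. Those of the first kind assume transversality or a related regularity of the intersection [9–12]. Those of the second kind apply the Kurdyka-Łojasiewicz inequality to a function that the method decreases. Attouch, Bolte and Svaiter [13] treated inexact averaged projections onto semi-algebraic prox-regular sets in this way, and Guo and Zhu [14] extended their theorem to (1.1). Descent methods for split problems without prox-regularity are studied in [15, 16]. For alternating projections between two semi-algebraic sets, the distance to the intersection tends locally to zero [17], and the iterates converge under an additional Hölder regularity [18].

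The theorem of Guo and Zhu uses fixed weights and a small step size, and it measures errors against the combined step. When the sets meet tangentially, the residuals nearly cancel, so this rule can require ever higher relative accuracy in each projection. We ask whether the freedom of the convex theory survives at such degenerate nonconvex intersections.

We show that it survives locally for all closed subanalytic sets, once (1.2) is supplemented by the condition

$$q\ge\kappa\,\max_l\|x-p_l\|\,\sum_l\|v_l\|\tag{1.3}$$

for some fixed $\kappa>0$, however small. Suppose that the method starts near a solution and that $\|x-p_l\|$ is at most a constant times the distance from $x$ to the solution set. Theorem 4.3 states that the iterates then converge, and that they obey the convex bounds on $\|x^k-x^*\|$ and $\sum_kq_k$ up to a factor tending to one as $x^0\to x^*$. Condition (1.3) cannot be omitted (Example 4.8).

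Theorem 4.5 applies this to (1.1). It allows nearest points that are accurate only up to a constant factor, any order of the constraints, extrapolated steps and subgradient projections. It requires a true normal at each approximate nearest point, at a uniformly acute angle to the residual, and a lower bound on the nonzero weights. Corollary 4.6 gives local convergence of Luke's relaxed reflection method [19] for two closed subanalytic sets. To our knowledge, the literature contains no such results without a regularity assumption.

The constants are not explicit, finite length is not asserted, and the unrelaxed Douglas–Rachford method is not covered. Our error rule does not contain that of [14], which can destroy convergence once the weights vary (Example 4.7).

The proof replaces $\frac12\|x-x^*\|^2$ by a function $\Psi$ satisfying

$$\langle v,\nabla\Psi(x)\rangle=\langle v,x-p\rangle\log\frac1{\|x-p\|}+O(\|v\|\,\|x-p\|)$$

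for all $x,p$ in a ball and all normals $v$ at $p$ to any of the sets. The logarithm makes the first term outweigh the effects of curvature and singularities. Besides the halfspace correction of [7], we borrow two ideas. Kirchheim, Kopecká and Müller [20] bounded the displacement of products of linear projections by means of functions whose gradients are tangent to the subspaces. Lai and Song [21], followed by Chzhen and Schechtman [22], used Mostowski's Lipschitz stratifications to study subgradient methods.

Section 2 collects the results that we quote. Section 3 constructs $\Psi$. Section 4 contains the algorithm and the convergence theorems.

## 2. Preliminaries

We write $B(c,r)$ for the open ball, $d_S$ for the distance to a set $S$, and $P_S(x)$ for the set of points of $S$ nearest to $x$. For $0<t\le1$ and $0<\|u\|\le 1$ put

$$\ell(t):=1+\log(1/t),\qquad \Lambda(u):=\ell(\|u\|)\,u,$$

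and extend $t\ell(t)$ and $\Lambda$ by $0$ at the origin. The function $t\ell(t)$ increases on $[0,1]$. The Lipschitz constant of $\nabla F$ is denoted by $L(F)$.

**Definition 2.1** ([23]) *A vector $v$ is a proximal normal to a closed set $D$ at $p\in D$ if $\langle v,y-p\rangle\le c\|y-p\|^2$ for some $c$ and all $y\in D$. The Clarke normal cone $N_D(p)$ is the closed convex hull of the limits of proximal normals at points tending to $p$. For a locally Lipschitz function $g$, the Clarke subdifferential $\partial g(x)$ is the set of all $a$ with $(a,-1)\in N_{\operatorname{epi}g}(x,g(x))$.*

In particular, $x-p\in N_D(p)$ whenever $p\in P_D(x)$.

**Definition 2.2** ([24]) *A subset of $\mathbb R^n$ is subanalytic if it is locally the projection of a bounded semianalytic set. A continuous function is subanalytic if its graph is.*

Semi-algebraic sets and real analytic functions are examples.

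**Lemma 2.3** (Lipschitz stratification; [25], [26, Proposition 1.5], [27, Theorem 2.6]) *Let $\Omega\subset\mathbb R^n$ be a closed ball, and let finitely many compact subanalytic subsets of $\Omega$ be given. There are nonempty compact subanalytic sets $X^0\subset X^1\subset\dots\subset X^n=\Omega$ and a constant $K$ with the following properties, where $X^{-1}:=\emptyset$.*

*(i) $S^j:=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold. Each given set is a union of connected components of the sets $S^j$.*

*(ii) For $p\in S^j$ let $T_p$ be the tangent space of $S^j$, and call a vector field $w$ tangent on $Y$ if $w(p)\in T_p$ for all $p\in Y$. If $j\ge1$ and $Y$ is compact with $X^{j-1}\subset Y\subset X^j$, then every $L$-Lipschitz tangent field on $Y$ extends to a $KL$-Lipschitz tangent field on $\Omega$.*

One obtains $X^0\neq\emptyset$ by adding a singleton to the given sets. Tangent fields vanish on the finite set $X^0$, which is why no supremum norm appears in (ii).

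**Lemma 2.4** ([28]) *A bounded subanalytic set is a finite union of sets in each of which any two points $x,y$ are joined by an arc of length at most $K\|x-y\|$, for some constant $K$.*

**Lemma 2.5** ([24, Theorem 0.1 and Corollary 4.9]) *Let $X\subset\mathbb R^k$ be compact and subanalytic, and let $h_1,\dots,h_m$ be analytic on $\mathbb R^k$. There are a compact real analytic manifold $\mathcal M$ and an analytic map $\varphi$ with $\varphi(\mathcal M)=X$ such that each point of $\mathcal M$ has local coordinates in which every $h_i\circ\varphi$ is either identically zero or a monomial times a nowhere vanishing analytic function.*

Here the cited corollary is applied, on each component of the manifold, to the product of the functions that do not vanish identically.

**Lemma 2.6** (Whitney extension; see [29]) *Let $Y\subset\mathbb R^n$ be closed. Let $\nu:Y\to\mathbb R^n$ be $L$-Lipschitz, with $|\langle\nu(x),y-x\rangle|\le L\|y-x\|^2$ on $Y$. Then there is $H\in C^1(\mathbb R^n)$ with $H=0$ and $\nabla H=\nu$ on $Y$ and with $L(H)\le KL$, where $K$ is an absolute constant.*

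**Lemma 2.7** (Łojasiewicz inequality; [24, Theorem 6.4]) *Let $f,g\ge0$ be continuous subanalytic functions on a compact subanalytic set, with $f=0$ wherever $g=0$. Then $f^a\le Kg$ for some $a\ge1$ and $K>0$.*

## 3. A potential function for subanalytic sets

Let $\Omega$ be the closed ball of radius $1/2$ about the origin, stratified as in Lemma 2.3. In this section, $K$ and the constants in $O(\cdot)$ depend only on the stratification and may change from line to line.

Let $\Pi_p$ be the orthogonal projection onto $T_p$, and let $\Pi_p^\perp=I-\Pi_p$. A *tangent function* is a function $F\in C^1(\mathbb R^n)$ whose gradient is Lipschitz and is tangent on $\Omega$.

Put $\rho_j(x)=d_{X^j}(x)$ for $j\ge0$, and $\rho_{-1}\equiv1$. When $x\in\Omega$ is fixed, we write $\rho_j$ for $\rho_j(x)$ and choose $p_j\in P_{X^j}(x)$. Then $1=\rho_{-1}\ge\rho_0\ge\dots\ge\rho_n=0$, and

$$\rho_j<\rho_{j-1}/2\quad\Longrightarrow\quad p_j\in S^j\ \text{ and }\ \rho_{j-1}(p_j)\ge\rho_{j-1}/2.\tag{3.1}$$

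Finally, decompose each $S^j$ by Lemma 2.4. We call the closures in $S^j$ of the resulting sets the *pieces* of $S^j$.

The key result is the following.

**Theorem 3.1** *There is $\Psi\in C^1(\mathbb R^n)$, with $\nabla\Psi$ tangent on $\Omega$, such that*

$$\Pi_p^\perp\nabla\Psi(x)=\Pi_p^\perp\Lambda(x-p)+O(\|x-p\|)\qquad(x,p\in\Omega),\tag{3.2}$$

*and, for $x,y\in\Omega$ with $s=\|y-x\|>0$,*

$$-Ks^2\le\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle\le\tfrac12s^2\ell(s)+Ks^2.\tag{3.3}$$

We first construct tangent functions. We then construct a function with the required second-order behavior, and correct it to make its gradient tangent.

**Lemma 3.2** *Let $p\in S^j$ and $y\in\Omega$.*

*(i) $\|\Pi_y^\perp\Pi_p\|\le K\|y-p\|/\rho_{j-1}(p)$. If $y\in S^j$, the same bound holds for $\|\Pi_y-\Pi_p\|$.*

*(ii) If $y$ and $p$ lie in one piece, then $\|\Pi_p^\perp(y-p)\|\le K\|y-p\|^2/\rho_{j-1}(p)$.*

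**Proof** The case $j=0$ is trivial. Let $j\ge1$ and let $e\in T_p$ be a unit vector. By Lemma 2.3, the field equal to $e$ at $p$ and to $0$ on $X^{j-1}$ has a tangent extension $w$ with Lipschitz constant $K/\rho_{j-1}(p)$. Since $\Pi_y^\perp e=\Pi_y^\perp(w(p)-w(y))$, the first bound follows. For subspaces of equal dimension, $\|\Pi_y-\Pi_p\|=\|\Pi_y^\perp\Pi_p\|$.

For (ii), by continuity we may assume that $p$ and $y$ are joined in $S^j$ by a unit speed arc $c$ of length at most $K\|y-p\|$. Almost everywhere $\Pi_p^\perp c'=(\Pi_c-\Pi_p)c'$. Integrate and use (i). □

**Lemma 3.3** *Let $j\ge1$, let $Y$ be compact with $X^{j-1}\subset Y\subset X^j$, and let $\Gamma$ be a piece of $S^j$. Let $U$ be an $L$-Lipschitz field on $\Omega$ that is tangent on $Y$. Then there is $H$ with $L(H)\le KL$ such that $H(x)=0$ and $\nabla H(x)=\Pi_x^\perp U(x)$ on the compact set $Y\cup\Gamma$. In particular, $U-\nabla H$ is tangent on $Y\cup\Gamma$.*

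**Proof** Extend $U|_Y$ to a $KL$-Lipschitz tangent field $w$, and put $V=U-w$. Then $\nu(x):=\Pi_x^\perp U(x)=\Pi_x^\perp V(x)$, and

$$\|V(x)\|\le KL\,d_Y(x)\le KL\,\rho_{j-1}(x).$$

We check the hypotheses of Lemma 2.6 on $Y\cup\Gamma$. If $x$ or $y$ lies in $Y$, they follow from the first of these inequalities. If $x,y\in\Gamma$, Lemma 3.2 gives

$$\|\nu(y)-\nu(x)\|\le\|V(y)-V(x)\|+\|\Pi_y-\Pi_x\|\,\|V(x)\|\le KL\|y-x\|,$$

$$|\langle\nu(x),y-x\rangle|\le\|V(x)\|\,\|\Pi_x^\perp(y-x)\|\le KL\|y-x\|^2.\qquad\square$$

**Lemma 3.4** *(i) For every Lipschitz field $Z$ on $\Omega$ there is $F$ with $L(F)<\infty$ such that $Z-\nabla F$ is tangent on $\Omega$.*

*(ii) Let $p\in S^j$, $0<r\le\rho_{j-1}(p)$, $c\in\mathbb R$ and $e\in T_p$. There is a tangent function $F$, vanishing outside $B(p,r)$, with*

$$F(p)=c,\qquad\nabla F(p)=e,\qquad L(F)\le K\big(|c|/r^2+\|e\|/r\big).$$

**Proof** (i) Subtract from $Z$ the gradient of a compactly supported smooth function so that the difference vanishes on $X^0$. Then apply Lemma 3.3 to the pieces of $S^1,\dots,S^n$ one at a time, in order of dimension.

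(ii) Put $\lambda=|c|/r^2+\|e\|/r$. Fix a smooth function $\chi$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Let $c_0>0$ be smaller than $2^{-k}$, where $k$ is the total number of pieces, and smaller than the distance between any two points of $X^0$. Start with $r'=c_0r$ and

$$F(x)=(c+\langle e,x-p\rangle)\,\chi((x-p)/r').$$

Then $L(F)\le K\lambda$, and $\nabla F$ vanishes on $X^{j-1}\cup X^0$.

Treat the pieces of the sets $S^i$, $i\ge\max\{j,1\}$, in order of dimension. If $j\ge1$, begin with a piece containing $p$. At each stage, apply Lemma 3.3 to $U=\nabla F$. Since $p\in Y\cup\Gamma$, we have $H(p)=0$ and $\nabla H(p)=\Pi_p^\perp e=0$. Hence

$$\tilde H(x):=\chi\big((x-p)/(2r')\big)H(x)$$

satisfies $L(\tilde H)\le K\lambda$. On $Y\cup\Gamma$ it has the same value and gradient as $H$, because the cutoff equals $1$ on $B(p,r')$, while $H$ and $\nabla H$ vanish on $(Y\cup\Gamma)\setminus B(p,r')$. Replace $F$ by $F-\tilde H$ and $r'$ by $2r'$. After at most $k$ stages, $F$ has the stated properties. □

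**Lemma 3.5** *Let $x\in\Omega$.*

*(i) Let $0\le j\le n$, $L\ge0$ and $u\in\mathbb R^n$, and suppose that $\|\Pi_{p_i}^\perp u\|\le L\rho_i$ for $0\le i<j$. There is a tangent function $F$ with*

$$L(F)\le KL,\qquad\|u-\nabla F(x)\|\le\|\Pi_{p_j}^\perp u\|+KL\rho_j.$$

*(ii) For every $y\in\Omega$ there is a tangent function $F$ with $L(F)\le K$ and $F(x)-F(y)\ge\|x-y\|^2$.*

**Proof** (i) We use induction on $j$. For $j=0$ take $F=0$, since $\Pi_{p_0}^\perp=I$. For $j\ge1$, the induction hypothesis gives $F$ with $\|u-\nabla F(x)\|\le KL\rho_{j-1}$. This suffices if $\rho_j\ge\rho_{j-1}/2$. Otherwise, (3.1) and Lemma 3.4(ii) give a tangent function $F_1$ with $L(F_1)\le KL$ and $\nabla F_1(p_j)=\Pi_{p_j}(u-\nabla F(x))$. Then

$$u-\nabla(F+F_1)(x)=\Pi_{p_j}^\perp u-\Pi_{p_j}^\perp\big(\nabla F(x)-\nabla F(p_j)\big)+\nabla F_1(p_j)-\nabla F_1(x),$$

so $F+F_1$ is as required.

(ii) Assume $x\ne y$. Put $r_i=\eta^i\|x-y\|/2$, with $\eta\in(0,1/2]$ to be fixed. Let $j$ be the least index with $\rho_j\le r_{j+1}$, and put $r=r_j/2$. Then $\rho_{j-1}(p_j)\ge r$ and $\|y-p_j\|\ge r$. Lemma 3.4(ii) gives a tangent function with $F(p_j)=r^2$, $\nabla F(p_j)=0$, $F(y)=0$ and $L(F)\le K_0$, where $K_0$ does not depend on $\eta$. If $\eta^2\le1/(4K_0)$, then

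$$F(x)\ge r^2-\tfrac12K_0r_{j+1}^2\ge r^2/2.$$

Since $r\ge\eta^n\|x-y\|/4$, a fixed multiple of $F$ is as required. □

**Lemma 3.6** *There is $G\in C^1(\mathbb R^n)$ that satisfies (3.3) and*

$$\Pi_x^\perp\big(\nabla G(y)-\nabla G(x)\big)=\Pi_x^\perp\Lambda(y-x)+O(\|y-x\|)\qquad(x,y\in\Omega).\tag{3.4}$$

**Proof** Choose a lattice $\mathcal L$ and a smooth function $\phi\ge0$, supported in $B(0,1)$, with $\sum_{z\in\mathcal L}\phi(\cdot-z)=1$. Let $r$ run through $\{e^{-1},e^{-2},\dots\}$. For $0\le j<n$, call $z\in r\mathcal L$ *active* if $\rho_j(z)\le2r$ and $\rho_{j-1}(z)\ge10r$. For each active $z$ choose $a_z\in P_{X^j}(z)$; then $a_z\in S^j$. Define

$$G_{j,r}(x)=\frac12\sum_{z\text{ active}}\phi\Big(\frac{x-z}r\Big)\|\Pi_{a_z}^\perp(x-a_z)\|^2,\qquad G=\sum_{j,r}G_{j,r}.$$

The derivatives of $G_{j,r}$ of order $k\le3$ are $O(r^{2-k})$. In particular $G\in C^1$.

Fix $x\in\Omega$ and $j$. The Hessian $\nabla^2G_{j,r}(x)$ vanishes unless $\rho_j/3<r<\rho_{j-1}/9$. All but boundedly many such $r$ satisfy

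$$\rho_j\le r\le\rho_{j-1}/11.\tag{3.5}$$

For these $r$, every $z\in r\mathcal L\cap B(x,r)$ is active. The corresponding point $a=a_z$ satisfies $\|x-a\|<3r$ and $\rho_{j-1}(a)\ge\rho_{j-1}/2$. The Hessian of the corresponding term is

$$\phi((x-z)/r)\,\Pi_a^\perp+O\big(\|\Pi_a^\perp(x-a)\|/r\big).$$

By (3.1) and Lemma 3.2(i), $\Pi_a^\perp=\Pi_{p_j}^\perp+O(r/\rho_{j-1})$. Let $\Gamma$ be a piece containing $a$, so that $d_\Gamma(x)<3r$. Applying Lemma 3.2(ii) to $a$ and to points of $\Gamma$ almost nearest to $x$, we get

$$\|\Pi_a^\perp(x-a)\|\le d_\Gamma(x)+Kr^2/\rho_{j-1}.$$

Consequently

$$\|\nabla^2G_{j,r}(x)-\Pi_{p_j}^\perp\|\le K\Big(\frac r{\rho_{j-1}}+\sum_{\Gamma:\ d_\Gamma(x)<3r}\frac{d_\Gamma(x)}r\Big).$$

The sum of the right side over all $r$ in (3.5) is $O(1)$, since it consists of finitely many geometric series with bounded terms. Counting the scales in (3.5), we obtain for $0<s\le1$

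$$\sum_{r>s}\nabla^2G_{j,r}(x)=\alpha_j\Pi_{p_j}^\perp+O(1),\qquad\alpha_j:=\log\frac{\max\{\rho_{j-1},s\}}{\max\{\rho_j,s\}}.$$

Now let $y\in\Omega$ and $s=\|y-x\|>0$. The difference $\nabla G_{j,r}(y)-\nabla G_{j,r}(x)$ is $O(r)$ for $r\le s$. For $r>s$ it equals $\nabla^2G_{j,r}(x)(y-x)+O(s^2/r)$. Summation gives

$$\nabla G(y)-\nabla G(x)=\sum_{j=0}^{n-1}\alpha_j\Pi_{p_j}^\perp(y-x)+O(s).\tag{3.6}$$

The $\alpha_j$ are nonnegative and their sum is at most $\log(1/s)$. Hence

$$-Ks^2\le\langle\nabla G(y)-\nabla G(x),y-x\rangle\le(\ell(s)+K)s^2.$$

Integration along segments gives (3.3) for $G$.

To prove (3.4), we may assume $x\in X^{n-1}$, since otherwise $\Pi_x^\perp=0$. Then $\sum_j\alpha_j=\log(1/s)$. By (3.6), it suffices to show that $\alpha_j\|\Pi_x^\perp\Pi_{p_j}\|=O(1)$ for each $j$. If $\rho_j=0$, then $p_j=x$ and the product vanishes. If $\rho_j\ge\rho_{j-1}/2$, then $\alpha_j\le\log2$. In the remaining case, (3.1) and Lemma 3.2(i) bound the product by $K(\rho_j/\rho_{j-1})\log(\rho_{j-1}/\rho_j)\le K$. □

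The next lemma shows that the logarithmic weight is compatible with tangency on finite configurations. It rests on the fact that the logarithm turns monomials into sums.

**Lemma 3.7** *For any $a_1,\dots,a_k\in\Omega$ with $k\le n+2$, there are vectors $V_i\in T_{a_i}$ such that*

$$V_i-V_l=\Lambda(a_i-a_l)+O(\|a_i-a_l\|)\qquad(1\le i,l\le k).$$

**Proof** Let $a_i\in S^{j_i}$. There are finitely many possibilities for $k$ and the $j_i$, so we may fix them. Apply Lemma 2.5 to $X=X^{j_1}\times\dots\times X^{j_k}$ and to the coordinates $h$ of all the differences $a_i-a_l$. Cover $\mathcal M$ by finitely many compact subsets of the resulting charts.

Write $a=(a_1,\dots,a_k)=\varphi(\xi)$, with $\xi$ in one of these compact sets. Let $\zeta$ have coordinates $\zeta_b=\xi_b\log(1/|\xi_b|)$, with $\zeta_b=0$ when $\xi_b=0$. Put $V=D\varphi(\xi)\zeta$. This is the velocity at $a$ of a smooth curve in $X$. Since $S^{j_1}\times\dots\times S^{j_k}$ is open in $X$, we have $V_i\in T_{a_i}$.

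Each $h$ is linear, so $h(V)=D(h\circ\varphi)(\xi)\zeta$. If $h\circ\varphi=u(\xi)\prod_b\xi_b^{m_b}$ and $h(a)\ne0$, then

$$h(V)=h(a)\Big(\sum_{b:\,m_b>0}m_b\log\frac1{|\xi_b|}+\frac{Du(\xi)\zeta}{u(\xi)}\Big)=h(a)\Big(\log\frac1{|h(a)|}+O(1)\Big).$$

If $h(a)=0$, then $h(V)=0$, because $\zeta$ is tangent to every coordinate hyperplane containing $\xi$. Finally, for a coordinate $h$ of $a_i-a_l$, we have $|h|\log(\|a_i-a_l\|/|h|)\le\|a_i-a_l\|$. This converts the coordinate estimates into the stated one. □

**Proof of Theorem 3.1** We show by induction on $j$ that there is a Lipschitz field $Z$ for which $U:=\nabla G-Z$ is tangent on $X^j$. This is clear for the finite set $X^0$.

Suppose that $U$ is tangent on $X^{j-1}$. Note that (3.4) holds with $U$ in place of $\nabla G$. It suffices to prove that $\nu(x):=\Pi_x^\perp U(x)$ is Lipschitz on $X^j$, for we can then add a Lipschitz extension of $\nu$ to $Z$.

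The field $\nu$ vanishes on $X^{j-1}$. Let $x\in S^j$ and $y\in X^j$. Apply Lemma 3.7 to $x,y,p_0,\dots,p_{j-1}$, where the $p_i$ are the nearest points to $x$, and denote the resulting vectors by $V_x,V_y,V_{p_i}$. For $i<j$, both $U(p_i)$ and $V_{p_i}$ lie in $T_{p_i}$. Therefore both $\Pi_{p_i}^\perp U(x)$ and $\Pi_{p_i}^\perp V_x$ equal $\Pi_{p_i}^\perp\Lambda(x-p_i)+O(\rho_i)$, and so

$$\|\Pi_{p_i}^\perp(U(x)-V_x)\|\le K\rho_i\qquad(0\le i<j).$$

Lemma 3.5(i), with $j-1$ in place of $j$, gives a tangent function $F$ with $L(F)\le K$ and

$$U(x)=V_x+\nabla F(x)+u,\qquad\|u\|\le K\rho_{j-1}(x).$$

Thus $\nu(x)=\Pi_x^\perp u$. If $y\in X^{j-1}$, then $\|\nu(x)-\nu(y)\|\le\|u\|\le K\|x-y\|$. If $y\in S^j$, then (3.4) and Lemma 3.7 give

$$\begin{aligned}\nu(y)&=\Pi_y^\perp\big(U(x)-\Lambda(x-y)\big)+O(\|x-y\|)\\&=\Pi_y^\perp\big(V_y+\nabla F(y)+u\big)+O(\|x-y\|)\\&=\Pi_y^\perp u+O(\|x-y\|).\end{aligned}$$

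By Lemma 3.2(i), $\|(\Pi_y-\Pi_x)u\|\le K\|x-y\|$. Hence $\nu$ is Lipschitz, and the induction is complete.

We now have a Lipschitz field $Z$ with $\nabla G-Z$ tangent on $\Omega$. Take $F$ from Lemma 3.4(i), and put $\Psi=G-F$. Then $\nabla\Psi=(\nabla G-Z)+(Z-\nabla F)$ is tangent. Since $\nabla F$ is Lipschitz, $\Psi$ inherits (3.3) and (3.4). Together with $\Pi_p^\perp\nabla\Psi(p)=0$, this gives (3.2). □

## 4. Corrected averaged projection algorithm for MSFP (1.1)

We prove an abstract theorem before stating the algorithm. Let $E\subset\mathbb R^n$ be a linear subspace, with orthogonal projection $\Pi_E$. Let $D_1,\dots,D_m\subset\mathbb R^n$ be closed subanalytic sets, and put $\mathrm{SOL}=E\cap D_1\cap\dots\cap D_m$. Fix $\kappa\in(0,1]$, $\theta\in(0,1)$ and $M\ge1$. Constants may now depend on all these data.

**Definition 4.1** *A step from $x\in E$ to $x^+\in E$ is admissible if*

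$$x^+=x-\Pi_E\sum_lv_l+\epsilon,$$

*where the sum is finite, each $v_l$ is a Clarke normal to one of the sets $D_i$ at a point $p_l$, and the numbers*

$$\sigma:=\max_l\|x-p_l\|,\qquad q:=\sum_l\langle v_l,x-p_l\rangle$$

*satisfy*

(C1) $\ q\ge\kappa\sigma\sum_l\|v_l\|$;

(C2) $\ \|\Pi_E\sum_lv_l\|^2\le2\theta q$;

(C3) $\ \|\epsilon\|\le Mq$.

The sum may be empty, in which case $\sigma=0$. Whenever $\sigma=0$, we have $q=0$ and $x^+=x$.

Stratify $\Omega$ by Lemma 2.3, with $E\cap\Omega$ and the $D_i\cap\Omega$ as the given sets. Let $\Psi$ be the function of Theorem 3.1.

**Lemma 4.2** *There is $\delta_0>0$ such that every admissible step with $\|x\|\le1/4$ and $0<\sigma\le\delta_0$ satisfies $x^+\in\Omega$ and*

$$\Psi(x)-\Psi(x^+)\ge\big((1-\theta)\ell(\sigma)-K\big)q\ge\tfrac12(1-\theta)\,\ell(\sigma)\,q.\tag{4.1}$$

*Moreover, for every tangent function $F$,*

$$|F(x^+)-F(x)|\le K\,L(F)\,q.\tag{4.2}$$

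**Proof** A proximal normal to $D_i$ at $p\in\Omega$ is orthogonal to $T_p$, because the component of $S^j$ through $p$ lies in $D_i$. By Lemma 3.2(i), the same holds for limits of proximal normals at interior points of $\Omega$, and hence for Clarke normals. Thus $v_l\perp T_{p_l}$ if $\delta_0<1/4$.

Put $\Delta=\Pi_E\sum_lv_l$. We have $\nabla\Psi(x)\in T_x\subset E$. Also $0\le t(\ell(t)-\ell(\sigma))\le\sigma$ for $0\le t\le\sigma$. Therefore (3.2) and (C1) give

$$\langle\nabla\Psi(x),\Delta\rangle=\sum_l\langle\nabla\Psi(x),v_l\rangle=q\ell(\sigma)+O\Big(\sigma\sum_l\|v_l\|\Big)=q\ell(\sigma)+O(q).\tag{4.3}$$

The left side is $O(\sqrt q)$ by (C2). For small $\delta_0$ it follows that $\sqrt q\le K/\ell(\sigma)$. Hence $s:=\|x^+-x\|\le\sqrt{2\theta q}+Mq$ is small, and $x^+\in\Omega$.

We have $s^2\le2\theta q+Kq^{3/2}$, and $s\sigma\le Kq$ by (C1) and (C3). So

$$s^2\ell(s)\le s^2\ell(\sigma)+s\sigma\le2\theta q\ell(\sigma)+Kq.$$

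Insert this, (4.3) and $\langle\nabla\Psi(x),\epsilon\rangle=O(q)$ into the upper bound in (3.3). This proves the first inequality in (4.1). The second holds for small $\delta_0$.

For a tangent function $F$,

$$|\langle\nabla F(x),\Delta\rangle|=\Big|\sum_l\langle\nabla F(x)-\nabla F(p_l),v_l\rangle\Big|\le L(F)\,q/\kappa.$$

Also $\|\nabla F(x)\|\le L(F)$, since $\nabla F$ vanishes on $X^0$. Now (4.2) follows from (C3) and $s^2\le Kq$. □

**Theorem 4.3** *Let $\mathcal B\subset E$ be bounded. There are $\delta,\gamma,\mu,K>0$ such that the following holds for every sequence $\{x^k\}$ of admissible steps with $x^0\in\mathcal B$.*

*(i) Suppose that, for some $d\in[0,\delta]$,*

$$\sigma_k\le M\Big(d+\max_{l\le k}\|x^l-x^0\|\Big)\quad\text{for all }k.\tag{4.4}$$

*Then $\{x^k\}$ converges to a point $\bar x$, and*

$$\sum_{k=0}^\infty q_k\le Kd^{2\gamma},\qquad\|x^l-x^k\|^2\le K\sum_{i=k}^{l-1}q_i\quad(k<l).$$

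*In (ii) and (iii), suppose that $\mathrm{SOL}\ne\emptyset$, that $d_{\mathrm{SOL}}(x^0)\le\delta$, and that $\sigma_k\le Md_{\mathrm{SOL}}(x^k)$ for all $k$. Then (4.4) holds with $d=d_{\mathrm{SOL}}(x^0)$.*

*(ii) If there are $c>0$ and $T\in\mathbb N$ with*

$$q_k+\dots+q_{k+T-1}\ge c\max_id_{D_i}^2(x^k)\quad\text{for all }k,\tag{4.5}$$

*then $\bar x\in\mathrm{SOL}$ and $\|x^k-\bar x\|=O(k^{-\mu})$.*

*(iii) Let $x^*\in\mathrm{SOL}$ and $\eta>0$. If $x^0$ is close enough to $x^*$, then*

$$\sup_k\|x^k-x^*\|\le(1+\eta)\|x^0-x^*\|,\qquad2(1-\theta)\sum_kq_k\le(1+\eta)\|x^0-x^*\|^2.$$

**Proof** A homothety changes only the constant in (C3), so we may assume $\mathcal B\subset B(0,1/16)$. We prove (i) for all starting points with $\|x^0\|\le1/8$.

Suppose first that $\|x^l\|\le1/4$ and $\sigma_l\le\sigma$ for all $l<k$, where $0<\sigma\le\delta_0$. Put $\tau=\sum_{l<k}q_l$. By (4.2), every tangent function satisfies $|F(x^k)-F(x^0)|\le KL(F)\tau$. Lemma 3.5(ii) then gives

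$$\|x^k-x^0\|^2\le K\tau.\tag{4.6}$$

Taylor's formula now shows that $|\langle\nabla F(x^0),x^0-x^k\rangle|\le KL(F)\tau$ for every tangent function $F$.

Let $\rho_i$ and $p_i$ refer to $x^0$, and take any $j\in\{0,\dots,n\}$ with $\rho_{j-1}>0$. By (3.2), $\|\Pi_{p_i}^\perp\nabla\Psi(x^0)\|\le K\rho_i\ell(\rho_i)$ for all $i$. So Lemma 3.5(i) provides a tangent function with

$$L(F)\le K\ell(\rho_{j-1}),\qquad\|\nabla\Psi(x^0)-\nabla F(x^0)\|\le K\rho_j\ell(\rho_j).$$

By (4.1) and the lower bound in (3.3),

$$\tfrac12(1-\theta)\ell(\sigma)\tau\le\Psi(x^0)-\Psi(x^k)\le\langle\nabla\Psi(x^0),x^0-x^k\rangle+K\|x^k-x^0\|^2.$$

Combining these estimates, we find a constant $K_1\ge1$ with

$$\tau\ell(\sigma)\le K_1\big(\tau\ell(\rho_{j-1})+\sqrt\tau\,\rho_j\ell(\rho_j)\big).\tag{4.7}$$

(i) We may assume $d>0$, since the case $d=0$ follows by letting $d\downarrow0$. Put

$$\varepsilon=1/(8K_1),\qquad\gamma=\varepsilon^n,\qquad s_i=d^{\,\varepsilon^{n-i}}\quad(-1\le i\le n).$$

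Let $j\ge0$ be the least index with $\rho_j\le s_j$, and put $\sigma=\sqrt{s_j}$. Then $d\le s_j\le d^\gamma$ and $\rho_{j-1}\ge s_{j-1}=\sigma^{2\varepsilon}$. For small $\delta$ we have $\sigma\le\delta_0$ and $\ell(\sigma)\ge4K_1$. Hence

$$K_1\ell(\rho_{j-1})\le K_1+2\varepsilon K_1\ell(\sigma)\le\ell(\sigma)/2,\qquad\rho_j\ell(\rho_j)\le2s_j\ell(\sigma).$$

Thus (4.7), whenever it applies, gives $\sqrt\tau\le4K_1s_j$.

We claim that $\|x^k\|\le1/4$ and $\sigma_k\le\sigma$ for all $k$. If this holds for the indices below $k$, then (4.6) gives $\|x^l-x^0\|\le Ks_j$ for $l\le k$. For small $\delta$ it follows that $\|x^k\|\le1/4$ and, by (4.4), that $\sigma_k\le M(1+K)s_j\le\sigma$. This proves the claim.

Therefore $\sum_kq_k\le16K_1^2d^{2\gamma}$. Applying (4.6) to $x^k,\dots,x^l$ gives the second estimate in (i), and shows that the sequence is Cauchy.

(ii) By (4.5), $\bar x\in\mathrm{SOL}$. After decreasing $\delta$, every $x^k$ has norm at most $1/8$ and is close enough to SOL to serve as a starting point in the argument above. Hence

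$$\tau_k:=\sum_{l\ge k}q_l\le Kd_{\mathrm{SOL}}(x^k)^{2\gamma}.$$

Lemma 2.7 gives $d_{\mathrm{SOL}}^{\,a}\le K\max_id_{D_i}$ on $E\cap\Omega$. With $b=a/\gamma>1$, condition (4.5) yields $\tau_k-\tau_{k+T}\ge c'\tau_k^b$ for some $c'>0$. As long as $\tau_{k+T}>0$, this implies

$$\tau_{k+T}^{1-b}-\tau_k^{1-b}\ge(b-1)c'.$$

So $\|x^k-\bar x\|^2\le K\tau_k=O(k^{-1/(b-1)})$.

(iii) Take $\mathcal B$ to be a neighborhood of $x^*$ in $E$, and choose the stratification with $x^*\in X^0$. Then (3.2) with $p=x^*$ reads $\nabla\Psi(x)=\Lambda(x-x^*)+O(\|x-x^*\|)$. With $r_k=\|x^k-x^*\|$, integration gives

$$\Psi(x^k)-\Psi(x^*)=\tfrac12r_k^2\big(\ell(r_k)+O(1)\big).$$

By (i), all $r_k$ are small when $r_0$ is small, and $\Psi(x^k)\le\Psi(x^0)$ by (4.1). Since $r^2(\ell(r)-K)$ increases for small $r$, it follows that $r_k\le(1+o(1))r_0$ uniformly in $k$ as $r_0\to0$. In particular $\sigma_k\le2Mr_0$ and $\Psi(x^k)\ge\Psi(x^*)$. If $r_0=0$ the sequence is constant. Otherwise, summing (4.1) gives

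$$\big((1-\theta)\ell(r_0)-K\big)\sum_kq_k\le\tfrac12r_0^2\big(\ell(r_0)+K\big).$$

Since $\ell(r_0)\to\infty$, the second bound follows. □

We now return to (1.1). We write its constraints uniformly, and also allow inequalities:

$$A_ix\in Q_i\quad(i\in I),\qquad g_i(x)\le0\quad(i\in J).\tag{4.8}$$

Here $I$ and $J$ are disjoint finite sets, the $A_i\in\mathbb R^{m_i\times n}$ are matrices, the $Q_i$ are closed, and the $g_i$ are locally Lipschitz. Problem (1.1) is the case in which $J=\emptyset$ and each $A_i$ is the identity or $A$. From now on SOL denotes the solution set of (4.8).

**Corrected Averaged Projection Algorithm:** Take $\kappa,\omega\in(0,1]$, $\theta\in(0,1)$ and $M\ge1$. Given $x^k$, choose any weights $w_i^k\in\{0\}\cup[\omega,1]$. For each $i$ with $w_i^k>0$, compute a number $h_i^k\ge0$ and a vector $a_i^k$ as follows.

- If $i\in I$, choose $y\in Q_i$ and $u\in N_{Q_i}(y)$ with $\|u\|\le1$ such that
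$$\|A_ix^k-y\|\le M\,d_{Q_i}(A_ix^k),\qquad\langle u,A_ix^k-y\rangle\ge\kappa\|A_ix^k-y\|.\tag{4.9}$$
Put $h_i^k=\langle u,A_ix^k-y\rangle$ and $a_i^k=A_i^Tu$.
- If $i\in J$, put $h_i^k=\max\{g_i(x^k),0\}$ and choose $a_i^k\in\partial g_i(x^k)$.

Then set

$$x^{k+1}=x^k-\beta_k\sum_iw_i^kh_i^ka_i^k+\epsilon^k,$$

where $\beta_k\ge0$ and $\epsilon^k$ satisfy

$$\beta_k\Big\|\sum_iw_i^kh_i^ka_i^k\Big\|^2\le2\theta\sum_iw_i^k(h_i^k)^2,\qquad\|\epsilon^k\|\le M\beta_k\sum_iw_i^k(h_i^k)^2.\tag{4.10}$$

**Remark 4.4** The correction consists in moving along the normal $u$ instead of toward the approximate point $y$. The factor $M$ may be arbitrarily large, and $\kappa$ arbitrarily small.

For an exact projection $y$, with $u$ the normalized residual, we have $h_i^ka_i^k=A_i^T(A_ix^k-y)$. With all weights equal to $1$ and $\epsilon^k=0$, this is the exact iteration of [14], and any $\beta_k\le2\theta/(t+r\|A\|^2)$ is allowed. Using one constraint at a time gives sequential projections, subgradient projections, and the self-adaptive CQ method of [6] with its parameter bounded away from $4$. Equality in the first condition of (4.10) gives extrapolated steps of the kind used in [4, 5].

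We can now state the main result.

**Theorem 4.5** *Let the $Q_i$ be closed subanalytic sets and the $g_i$ locally Lipschitz subanalytic functions, with $\mathrm{SOL}\ne\emptyset$. Let $\mathcal B\subset\mathbb R^n$ be bounded. There are $\delta,\gamma,\mu,K>0$ such that every sequence generated by the algorithm from a point $x^0\in\mathcal B$ with $d_{\mathrm{SOL}}(x^0)\le\delta$ has the following properties.*

*(i) It converges to a point $\bar x$, and $\|x^k-x^0\|\le Kd_{\mathrm{SOL}}(x^0)^\gamma$ for all $k$.*

*(ii) The point $\bar x$ satisfies every constraint $i$ for which $\sum_k\beta_kw_i^k=\infty$.*

*(iii) If $\inf_k\beta_k>0$ and, for some $T$, every constraint has positive weight at least once in any $T$ consecutive iterations, then $\bar x\in\mathrm{SOL}$ and $\|x^k-\bar x\|=O(k^{-\mu})$.*

**Proof** Put $m_i=1$ for $i\in J$. In $\mathbb R^n\times\prod_i\mathbb R^{m_i}$, let $E=\mathbb R^n\times\{0\}$ and

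$$D_i=\{(x,z):A_ix+z_i\in Q_i\}\quad(i\in I),\qquad D_i=\{(x,z):g_i(x)+z_i\le0\}\quad(i\in J).$$

These sets are closed and subanalytic, and their common intersection with $E$ is $\mathrm{SOL}\times\{0\}$. Let $r_i(x)$ denote $d_{Q_i}(A_ix)$ for $i\in I$ and $\max\{g_i(x),0\}$ for $i\in J$. Then $r_i$ is locally Lipschitz, vanishes on SOL, and satisfies $d_{D_i}(x,0)\le r_i(x)$.

Consider a step starting in $\mathcal B':=\mathcal B+B(0,1)$, and omit the index $k$. Let $\iota_i$ be the inclusion of the factor $\mathbb R^{m_i}$. For each $i$ with $w_i>0$ and $h_i>0$, put

$$p_i=(x,\iota_i(y-A_ix)),\qquad v_i=\beta w_ih_i\,(a_i,\iota_iu)\qquad(i\in I),$$

$$p_i=(x,-\iota_ih_i),\qquad v_i=\beta w_ih_i\,(a_i,\iota_i1)\qquad(i\in J).$$

Each $D_i$ is the preimage of $Q_i$ or of $\operatorname{epi}g_i$ under a surjective linear map, so $v_i\in N_{D_i}(p_i)$. We have $q=\beta\sum_iw_ih_i^2$, and (4.10) gives (C2) and (C3).

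Let $h$ be the largest of these $h_i$. The vectors $a_i$ are bounded on $\mathcal B'$, so

$$\sigma\le h/\kappa,\qquad\sum_i\|v_i\|\le K\beta h,\qquad q\ge\beta\omega h^2.$$

Thus (C1) holds with a fixed constant. By (4.9), we also have $\sigma\le M\max_ir_i(x)\le Kd_{\mathrm{SOL}}(x)$.

If the sequence leaves $\mathcal B'$, keep it constant from its first point outside $\mathcal B'$. Theorem 4.3(i), with the constants just found, applies to the resulting sequence and gives $\|x^k-x^0\|\le Kd_{\mathrm{SOL}}(x^0)^\gamma$. This is less than $1$ for small $\delta$. So the original sequence stays in $\mathcal B'$, and (i) holds with $\sum_kq_k<\infty$.

Since $h_i^k\ge\kappa r_i(x^k)$ whenever $w_i^k>0$, we have

$$q_k\ge\kappa^2\beta_kw_i^k\,r_i(x^k)^2.$$

If $r_i(\bar x)>0$, this forces $\sum_k\beta_kw_i^k<\infty$, which proves (ii).

For (iii), fix $k$ and $i$, and choose $l\in[k,k+T)$ with $w_i^l>0$. Then

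$$r_i(x^k)^2\le2r_i(x^l)^2+K\|x^l-x^k\|^2\le K'(q_k+\dots+q_l),$$

where $K'$ also depends on $\inf_k\beta_k$. This gives (4.5), and Theorem 4.3(ii) applies. □

The bound on $\sum_kq_k$ holds for every allowed choice of step sizes. Hence $\sum_iw_i^kh_i^ka_i^k$ cannot vanish unless all the $w_i^kh_i^k$ do, since otherwise $\beta_k$ could be arbitrarily large. Extrapolated steps are therefore well defined along these sequences.

Theorem 4.3 also applies to reflection methods, such as the relaxed averaged alternating reflections of [19].

**Corollary 4.6** *Let $C_1,C_2$ be closed subanalytic sets, let $x^*\in C_1\cap C_2$, and let $0<\beta<1$. If $x^0$ is close enough to $x^*$, then every sequence with*

$$a^k\in P_{C_1}(x^k),\qquad b^k\in P_{C_2}(2a^k-x^k),\qquad x^{k+1}=(1-\beta)a^k+\beta(x^k+b^k-a^k)$$

*converges to a point of $C_1\cap C_2$, at the rate $O(k^{-\mu})$ for some $\mu>0$.*

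**Proof** Take $E=\mathbb R^n$ and omit $k$. Put $u_1=x-a$ and $u_2=2a-x-b$. Then $x^+=x-u_1-\beta u_2$, with $u_1\in N_{C_1}(a)$ and $\beta u_2\in N_{C_2}(b)$. Since $x-b=2u_1+u_2$,

$$q=(1-\beta)\|u_1\|^2+\beta\|u_1+u_2\|^2.$$

Convexity of $\|\cdot\|^2$ gives (C2) with $\theta=1/2$. We have $q\ge c(\|u_1\|+\|u_2\|)^2$ for some $c=c(\beta)>0$, and

$$\max_id_{C_i}(x)\le\sigma\le2(\|u_1\|+\|u_2\|).$$

This gives (C1), and (4.5) with $T=1$. Finally, $\|u_1\|\le d_{C_1\cap C_2}(x)$ and $\|u_2\|\le3d_{C_1\cap C_2}(x)$. Apply Theorem 4.3(ii). □

The hypothesis $\theta<1$ is needed already for reflections in one hyperplane. The following examples show why the correction, (C3) and (C1) are needed.

**Example 4.7** Let $s\ge2$ be even. The convex sets $C_\pm=\{(z,y)\in\mathbb R^2:\pm y\ge z^s\}$ meet only at the origin. Fix $\eta>0$, and for small $z>0$ put $z'=z+\eta z^s$ and $y_\pm=(z',\pm z'^s)$.

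(a) Let $\kappa<1<M$. For small $\eta$ and $z$, the points $y_\pm$ and their unit normals satisfy (4.9) at $x=(z,0)$. Their average is $(z',0)$. So without the correction, averaging approximate projections can leave a fixed neighborhood of the solution from arbitrarily close starting points.

(b) The step from $(z,\mp z^s)$ to $y_\pm$ has length at least $2z^s$, and differs from the exact projection onto $C_\pm$ by $(\eta+o(1))z^s$. Thus errors that are a small fixed fraction of the step, as in [14], can cause the same escape when the sets are used alternately.

(c) The exact averaged projection moves $(z,0)$ toward the origin by $(s+o(1))z^{2s-1}$, with $q=(1+o(1))z^{2s}$. Given $\alpha\in(0,1)$, choose $s$ with $2s\alpha<2s-1$. The error $(q^\alpha,0)$ then reverses the motion. So $q$ cannot be replaced by $q^\alpha$ in (C3).

**Example 4.8** In $E=\mathbb R^2$, take the line $z=0$ and the two curves $y=\pm z^4$. These smooth algebraic sets have only the origin in common. For small $z>0$, move from $x=(z,-z^4)$ to $x^+=(z',z'^4)$, where $z'=z+z^7$. With $\lambda=z^4+z'^4$, we have $x-x^+=v_1+v_2$, where

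$$v_1=(4z^3\lambda-z^7,\,0),\qquad v_2=-\lambda\,(4z^3,1).$$

Here $v_1$ is normal to the line at $(0,-z^4)$, and $v_2$ is normal to the lower curve at $x$. Thus

$$\sigma=z\le\|x\|,\qquad q=(7+o(1))z^8,\qquad\|x^+-x\|^2=(4+o(1))z^8.$$

Conditions (C2) and (C3) hold with $\theta=1/2$ and $\epsilon=0$. Alternating this step with its mirror image gives $z_{k+1}=z_k+z_k^7$, so the sequence leaves a fixed neighborhood of the origin however close it starts. For convex sets and $\epsilon=0$, (C2) alone prevents this. For nonconvex sets, (C1) cannot be om
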